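# Lower Bounds for Sparse Hierarchical Solvers with Locally Computed Preserved Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse hierarchical solvers improve greatly when they preserve a low-frequency eigenvector, and in experiments on the Poisson equation the constant vector does equally well. We ask whether a substitute for the eigenvector can always be computed from nearby matrix entries. It cannot, even for Poisson matrices on an $N^d$ grid, $d\ge2$, with nearly constant coefficient and with the diagonal scaled to one. With a multicolor elimination order, bounded ranks and locally computed preserved vectors, every local compression rule leaves a condition number of at least $cN^2$. This holds in the worst case, and with high probability for bounded i.i.d. coefficients with a density. A fixed number of bootstrap cycles with $O(\log N)$-bit words still leaves $N^{2-o(1)}$ in the worst case. The underlying lower bounds apply to two-level preconditioners with a local smoothing part and a locally computed coarse space. A Schwarz method attains the worst-case bound up to constants in the exponent.

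## 1 Introduction

An algebraic preconditioner for a sparse symmetric positive definite (SPD) system
$$Ax=b \tag{1}$$
is built from the entries of $A$ alone. When $A$ discretizes an elliptic equation on $n=N^d$ grid points, its condition number grows like $N^2$. One hopes to compute, at cost $O(n)$, a preconditioner $M$ for which $\kappa=\kappa(M^{-1}A)$ stays bounded.

The hierarchical solver (h-solver) LoRaSp [2] is a block elimination that compresses well-separated fill-in. Its cost is linear if the ranks grow slowly toward the root, but at a fixed tolerance its iteration counts grow with $N$. Yang, Pouransari and Darve [1] modified it so that $M$ and $A$ agree on prescribed vectors. Their method GC-eigenvector preserves the lowest eigenvector, which is expensive to compute. Their method GC-constant preserves the constant vector, which is free, and performs equally well in their tests. Related factorizations preserve piecewise constants [4] or piecewise polynomials [5].

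Algebraic multigrid needs such vectors too. It is well known that a diagonal scaling can ruin methods that rely on the constant vector, and adaptive and bootstrap methods [6, 7] search for a replacement. Experiments in [7] suggest that a fixed number of relaxation sweeps on a fixed number of test vectors is not enough. These observations concern particular algorithms and do not exclude a better local rule.

In domain decomposition, Heinlein and Smetana [8] enrich the constants by algebraic local eigenproblems. Al Daas, Jolivet, Nataf and Tournier [9] control $\kappa$ for every SPD matrix using local entries only, with an adaptively chosen coarse dimension. When global computation is allowed, the hidden scaling of an M-matrix can be found in nearly linear time [10, 11].

The closest lower bound that we know is due to Ye [12]. It states that multiscale spaces with fixed local dimension and fixed visibility have a worst-case approximation error of order one. Like our proofs, it uses different coefficients that look alike locally. An approximation error of order one is compatible with bounded $\kappa$, however, as the usual multilinear coarse space shows.

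This paper asks whether the saving made by GC-constant is always available. *Can the eigenvector be replaced by something that is computed locally from the matrix?* We study the test equation of [1] after one routine preprocessing step, the scaling of the diagonal to one. The results are as follows.

1. Consider a setup that has $r$ coarse vectors on each cube of side $H$, reads the matrix within distance $R$ of the cube, and receives $B$ further bits per cube from anywhere. We bound its worst-case $\kappa$ from below in terms of these parameters (Theorem 1). For fixed $H$ and $R$, $B=0$ and $r<H^{d-1}$, the failure also occurs for typical random coefficients (Theorem 2).
2. Consider an h-solver with a multicolor order, a local compression rule and locally computed preserved vectors. If it obeys the linear-complexity criterion of [1, 2], its worst-case $\kappa$ is at least $cN^2$. To guarantee even $\kappa\le N$, it needs $\Omega(n\log^{2d-3}n)$ operations in dense block arithmetic (Theorem 3).
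3. If such a solver has bounded ranks and improves its own vectors through a fixed number of solves with $O(\log N)$-bit words, its worst-case $\kappa$ is still at least $N^{2-o(1)}$ (Theorem 4).
4. A two-level Schwarz method matches Theorem 1 up to constants in the exponent (Theorem 5). For $R=32H$, $B=0$ and large $N/H$, the local coarse dimension needed for bounded $\kappa$ has order $\min\{H,\log(N/H)\}^{d-1}$. Dimension $3^d$ suffices when one vector is supplied.

The results on h-solvers do not cover sequential orders such as the lexicographic one. The matching upper bounds use an exact coarse solve and are not claimed for h-solvers.

Sections 2 and 3 describe the matrices and the solvers. Section 4 relates $\kappa$ to the error of the coarse space on one vector. Section 5 bounds that error from below, and Section 6 draws the consequences for h-solvers. Section 7 gives the upper bounds. Two technical lemmas are proved in the appendices.

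## 2 Sparse linear systems

Let $d\ge2$, let $N$ be a power of two, and let $\Omega=\{1,\dots,N\}^d$. Distances are taken in the maximum norm. The set of lattice points within distance $t$ of $X$ is $X^t$, and $t_x$ is the distance from $x$ to $\mathbb Z^d\setminus\Omega$. Vectors on $\Omega$ are extended by zero, products of vectors are entrywise, and $\|\cdot\|_X$ is the Euclidean norm on $X$.

Each lattice edge $xy$ carries a coefficient $0<\alpha_{xy}\le2$. The finite difference matrix of $-\nabla\cdot(\alpha\nabla)$ with Dirichlet conditions has the quadratic form
$$\mathcal E(f)=\sum_{xy}\alpha_{xy}(f_x-f_y)^2 .$$
We write $\mathcal E_X$ for the sum over edges with both ends in $X$. Scaling the diagonal to one gives the matrix $A$ with
$$A_{xx}=1,\qquad A_{xy}=-\frac{\alpha_{xy}}{\phi_x\phi_y},\qquad \phi_x=\Big(\sum_y\alpha_{xy}\Big)^{1/2}. \tag{2}$$
It satisfies
$$\|\phi f\|_A^2=\mathcal E(f), \tag{3}$$
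and $(A\phi)_x=0$ whenever $t_x\ge2$. Thus $\phi$ takes the place of the constant vector. The solver is given $A$, but not $\alpha$ or $\phi$.

Fix $0<\delta<1$, which may be arbitrarily small. Let $\mathcal A_\delta$ be the set of matrices (2) with $|\alpha_{xy}-1|\le\delta$ on all edges, and let $A^0$ be the matrix with $\alpha\equiv1$. The letters $c,C$ denote positive constants that depend only on $d$, $\delta$ and the parameters declared fixed.

For $A\in\mathcal A_\delta$ we use two standard inequalities. Let $X$ be a box with sides at most $\ell$. If $f$ has mean zero on $X$ or vanishes on its outer layer, then
$$\|f\|_X^2\le C\ell^2\,\mathcal E_X(f). \tag{4}$$
Hardy's inequality, applied along the grid lines, gives
$$\sum_{x\in\Omega}f_x^2/t_x^2\le C\,\mathcal E(f). \tag{5}$$

## 3 Hierarchical solver

### 3.1 Factorization

The clusters are the boxes obtained by halving $\Omega$ in cyclic coordinate directions, down to leaves of a fixed size. We write *level $H$* for the level whose super nodes are cubes of side $H$.

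We describe a step of [1] without its auxiliary variables, much as in [3]. Let $s$ be the current super node, $n$ its neighbors, and $w$ the remaining nodes. The solver chooses an orthogonal matrix $[U,\hat U]$ and replaces $A_{sw}$ by $UU^TA_{sw}$, and $A_{ws}$ by the transpose. It then substitutes $x_s=Uy+\hat Uz$ and eliminates $z$, with pivot $D=\hat U^TA_{ss}\hat U$. The variables $y$ form the parent *red node*, and the segment $v_s$ of each preserved vector becomes $U^Tv_s$. The homogeneous part of the backward substitution is
$$x_s=Uy-\hat UD^{-1}\hat U^T(A_{ss}Uy+A_{sn}x_n). \tag{6}$$
Here $\hat UD^{-1}\hat U^T$ is the matrix called $M_{ss}$ in [1].

We call an h-solver *local* if the following hold for fixed integers $\nu,\chi\ge1$.

- Neighbors are prescribed in advance and are at most $\nu$ boxes apart.
- The order is prescribed in advance. On each level, any sequence of super nodes that increases in this order, with consecutive members at most $2\nu$ boxes apart, has length at most $\chi$.
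- Each $[U,\hat U]$ is a function of the current block row of $s$ and of the current segments of the preserved vectors within $2\nu$ boxes of $s$.

The second condition holds if the boxes are colored by their position modulo $2\nu+1$ and processed color by color. This is what we mean by a multicolor order. The third condition covers the rules of LoRaSp and GC with any tolerances.

For step $i$, let $P_i$ be the map $(y,x_n,x_w)\mapsto(x_s,x_n,x_w)$ given by (6), and let $J_i$ be $\hat U$ padded with zeros. The inverse of the compressed matrix is $J_iD_i^{-1}J_i^T+P_iA_+^{-1}P_i^T$, where $A_+$ is the matrix passed to the next step. Repeating this for the steps $1,\dots,m$ up to and including level $H$ gives
$$M^{-1}=\sum_{i=1}^mG_iD_i^{-1}G_i^T+PZP^T,\qquad G_i=P_1\cdots P_{i-1}J_i,\quad P=P_1\cdots P_m. \tag{7}$$
The matrix $Z$ is supplied by the higher levels. Each $[J_i,P_i]$ is invertible, and hence so is $[G_1,\dots,G_m,P]$. Therefore all $D_i$ and $Z$ are SPD whenever $M$ is. If $M$ is not SPD or a pivot is singular, we set $\kappa=\infty$ and use pseudoinverses to keep the factors defined.

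Next we trace how far information travels. Fill-in arises only among $s$ and its neighbors, so nonzero blocks always join boxes at most $2\nu$ apart. A step therefore reads only nearby data from the previous level, as modified by earlier steps at most $2\nu$ boxes away. Similarly, $P_i$ and $P_i^T$ couple $s$ only to its neighbors.

By the condition on the order, dependence on the data and the support of a vector each spread by at most $C\nu\chi$ boxes per level. The longest sides of the boxes on the levels up to $H$ sum to at most $2dH$. Consequently, each column of $G_i$ or $P$ is supported within distance $CH$ of its cluster, and is determined by the input within distance $CH$ of that cluster.

### 3.2 Local setups

The analysis uses only two features of (7). Partition $\Omega$ into cubes $Q$ of side $H$, a power of two, and fix an integer $\rho\ge3$. A *setup of type $(r,R,B)$* assigns to each matrix $A$ a preconditioner $M$ and subspaces $W_Q\subset\mathbb R^Q$ of dimension at most $r$, subject to two conditions.

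**(A1)** If $M$ is SPD, then $M^{-1}=F+G$ with $F$ and $G$ positive semidefinite, $F_{xy}=0$ for $|x-y|>\rho H$, and $\operatorname{range}G\subset\bigoplus_QW_Q$.

**(A2)** The space $W_Q$ is a measurable function of $Q$, of the rows of $A$ in $Q^R$, and of a string of $B$ bits. The string may depend on $Q$ and on all of $A$ in any way.

We call $R$ the *horizon*. The bits are *advice* in the sense of distributed computing [13]. There is no other restriction on how $F$ and $G$ are computed. In particular, the coarse problem may be solved exactly.

For an h-solver, let $F$ be the sum in (7), and let $W_Q$ be the range of $P$ restricted to $Q$. Let $k_Q$ be the size of the red node produced by $Q$. Section 3.1 then gives the following lemma.

**Lemma 1.** *A local h-solver satisfies (A1) on every level $H$, with $\rho$ depending only on $d,\nu,\chi$. The space $W_Q$ is determined by the rows of $A$ and the entries of the preserved vectors in $Q^{\rho H}$, and*
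$$\dim W_Q\le\sum_{Q'\subset Q^{\rho H}}k_{Q'} .$$

**Example 1.** A symmetric V-cycle with convergent smoother $S$, interpolation $P$ and SPD coarse solver $Z$ has
$$M^{-1}=(S+S^T-S^TAS)+(I-S^TA)PZP^T(I-AS).$$
Suppose that the mesh width doubles on each level, and that smoothers and interpolations reach over boundedly many mesh widths. Unrolling the identity up to mesh width $H$ gives (A1). If these operators are also chosen locally, then (A2) holds with $B=0$.

## 4 Error estimate

A good two-level method needs a weak approximation property; see, for example, [14]. We derive a version that makes no assumption on the size of $F$, since the pivots of an h-solver may be very small.

Assume (A1) and $\kappa<\infty$. Scale $M$ so that $A^{-1}\preceq M^{-1}\preceq\kappa A^{-1}$. Then $0\preceq A^{1/2}FA^{1/2}\preceq\kappa I$, which implies $FAF\preceq\kappa F$.

Let $\lambda_Q$ be the smallest eigenvalue of the principal submatrix of $A$ on $Q^{\rho H}\cap\Omega$. If the unit vector $z$ is supported in $Q$, then $Fz$ is supported in $Q^{\rho H}$. Thus
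$$\lambda_Q(z^TFz)^2\le\lambda_Q\|Fz\|^2\le z^TFAFz\le\kappa\,z^TFz ,$$
so $\|F_{QQ}\|\le\kappa/\lambda_Q$. Since $F$ is semidefinite and has at most $(2\rho+1)^d$ nonzero blocks in each block row, every vector $z$ satisfies
$$z^TFz\le(2\rho+1)^d\,\kappa\sum_Q\|z_Q\|^2/\lambda_Q .$$

Given $v$, let $z_Q$ be $\lambda_Q$ times the component of $v_Q$ orthogonal to $W_Q$. Then $Gz=0$, and both $z^Tv$ and $\sum_Q\|z_Q\|^2/\lambda_Q$ equal $\Sigma:=\sum_Q\lambda_Q\operatorname{dist}(v_Q,W_Q)^2$. By the Cauchy–Schwarz inequality,
$$\Sigma^2\le(z^TA^{-1}z)\,\|v\|_A^2\le(z^TFz)\,\|v\|_A^2\le(2\rho+1)^d\,\kappa\,\Sigma\,\|v\|_A^2 .$$

Now take $v=\phi f$ with $f_x=\min\{1,4t_x/N\}$. This vector equals $\phi$ on the central cube $\Omega_c=\{N/4+1,\dots,3N/4\}^d$, and $\|v\|_A^2\le CN^{d-2}$ by (3). We obtain the following estimate.

**Lemma 2.** *For every matrix (2) and every preconditioner satisfying (A1),*
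$$\kappa\ge cN^{2-d}\sum_{Q\subset\Omega_c}\lambda_Q\operatorname{dist}(\phi_Q,W_Q)^2 . \tag{8}$$

For $A\in\mathcal A_\delta$, inequality (4) gives $\lambda_Q\ge cH^{-2}$. Bounded $\kappa$ then requires the coarse space to reproduce $\phi$ with a mean relative error $O(H/N)$.

## 5 Convergence analysis

### 5.1 Worst-case coefficients

The lattice Laplacian maps polynomials of total degree at most $q$ to polynomials of degree at most $q-2$. Hence there is a space $\mathcal P_q$ of lattice harmonic polynomials of degree at most $q$ with dimension
$$m_q=\binom{q+d}{d}-\binom{q+d-2}{d}\ge\frac{q^{d-1}}{(d-1)!}.$$
For $d=2$ this is $2q+1$, and for $d=3$ it is $(q+1)^2$.

We need to know that a polynomial of low degree cannot be very small on a cube. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $1\le q<H\le\ell$. For $p(x)=\sum_{|\beta|\le q}c_\beta(x/\ell)^\beta$, put $|p|^2=\sum c_\beta^2$. Every lattice cube $Q\subset\{1,\dots,\ell\}^d$ of side $H$ satisfies*
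$$\|p\|_Q\ge\sigma|p|,\qquad\sigma=H^{d/2}\big(H/(C\ell)\big)^q .$$

Consider a setup of type $(r,R,B)$ with $H\le R\le N/32$, and an integer $1\le q<H$ with $m_q>r$. We round $R$ up to a power of two, which affects only constants, and put $\ell=8R$.

#### Matrices that look alike

For $p\in\mathcal P_q$ with $|p|\le1$, define
$$u=1+\eta p\quad\text{on }\{1,\dots,\ell\}^d,\qquad\eta=\frac\delta3\binom{q+d}{d}^{-1/2}.$$
Extend $u$ with period $\ell$ in every direction, and set $\alpha_{xy}=u_xu_y$. This is the classical ground-state transform. Since $|u-1|\le\delta/3$, the resulting matrix belongs to $\mathcal A_\delta$.

Call $Q\subset\Omega_c$ a *test cube* if it lies in a periodic translate of $\{3R+1,\dots,5R\}^d$. There are $8^{-d}(N/H)^d$ test cubes. For each of them, $Q^{R+2}$ lies in one period cell, so $u$ is harmonic on $Q^{R+1}$. On that set
$$\phi_x^2=u_x\sum_{y\sim x}u_y=2d\,u_x^2 .$$
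By (2), the rows of $A$ in $Q^R$ therefore coincide with those of $A^0$, whatever $p$ is. By (A2), $W_Q$ belongs to a list of at most $2^B$ subspaces of dimension at most $r$, and this list does not depend on $p$. The vector to be approximated, $\phi_Q=\sqrt{2d}\,(1+\eta p)|_Q$, does depend on $p$.

#### Distance to a list of subspaces

Draw $p$ uniformly from the unit ball of $\mathcal P_q$. Put $m=m_q$ and $\mu=m-r$. Fix a test cube $Q$ and a subspace $W$ on its list, and let $\Pi$ be the orthogonal projection onto $W^\perp$.

By Lemma 3, all singular values of $p\mapsto p|_Q$ are at least $\sigma$. The map $p\mapsto\Pi\,p|_Q$ differs from it by rank at most $r$, so its first $\mu$ singular values are at least $\sigma$. If
$$\|\Pi(1+\eta p)|_Q\|\le\eta\tau, \tag{9}$$
then the coordinates of $p$ along the first $\mu$ right singular vectors lie in a fixed ball of radius $\tau/\sigma$.

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. The unit ball in $\mathbb R^m$ contains the product of a $\mu$-ball of radius $\sqrt{\mu/m}$ and an $(m-\mu)$-ball of radius $\sqrt{1-\mu/m}$. Hence $\omega_m\ge\omega_\mu\omega_{m-\mu}(em)^{-\mu/2}$, and the probability of (9) is at most
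$$\frac{\omega_\mu\,\omega_{m-\mu}}{\omega_m}\Big(\frac\tau\sigma\Big)^\mu\le\Big(\frac{\sqrt{em}\,\tau}{\sigma}\Big)^\mu .$$

Choose $\tau=\sigma(em)^{-1/2}2^{-(B+1)/\mu}$ and sum over the list. With probability at least $1/2$, we have $\operatorname{dist}(\phi_Q,W_Q)\ge\eta\tau$ for every value of the advice. Summing over the test cubes in (8) gives
$$\mathbb E\,\kappa\ge cN^{2-d}(N/H)^dH^{-2}\eta^2\tau^2 .$$
Both $m$ and $\eta^{-2}$ are at most $C^q$. Inserting the values of $\tau$ and $\sigma$ gives the main lower bound.

**Theorem 1.** *Let $H\le R\le N/32$, $1\le q<H$ and $r<m_q$. For every setup of type $(r,R,B)$ there is a matrix $A\in\mathcal A_\delta$ with*
$$\kappa\ \ge\ \Big(\frac NH\Big)^2\Big(\frac{H}{CR}\Big)^{2q}\,4^{-B/(m_q-r)} , \tag{10}$$
*where $C$ depends only on $d,\delta,\rho$. If $B=0$, the condition $\dim W_Q\le r$ is needed only for $A=A^0$, and it may fail on a fraction $8^{-d}/2$ of the cubes.*

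For the last assertion, note that when $B=0$ each test cube has the same space as it has for $A^0$. At least half of the test cubes satisfy the dimension bound, and we sum over these only.

The distribution of $p$ does not depend on the setup. Therefore (10) also bounds the worst-case expectation of $\kappa$ for a randomized setup.

**Example 2.** Let $B=0$. If $r\le d$ and $H\ge2$, then $q=1$ gives $\kappa\ge c(N/R)^2$. For any fixed $r$, and fixed $q<H$ with $m_q>r$, bounded $\kappa$ requires $R\ge cN^{1/q}$. Test vectors produced by $j$ Jacobi sweeps add $j$ to the horizon. The number of sweeps must therefore grow like a power of $N$, however many test vectors are relaxed.

**Example 3.** Suppose that a solver is invariant under positive diagonal scaling, for instance because it starts by scaling the diagonal to one. It has the same $\kappa$ on (2) as on the unscaled matrix. For such a solver, all our lower bounds hold on the ordinary Poisson matrix.

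### 5.2 Random coefficients

One benchmark of [1] draws the coefficients uniformly from $[0,1]$. More generally, let the $\alpha_{xy}$ be independent with a common density on $(0,2)$. Fix this density, $H$ and $R$, and take $B=0$. We may assume that $R\ge\rho H$ and that $N$ is large.

For $Q\subset\Omega_c$, put $\Lambda=Q^R$, and let $\Gamma$ be the set of points outside $\Lambda$ that are joined to it by an edge. Let $a$ collect the entries of $A$ on the edges with an end in $\Lambda$, and let $g=\phi|_\Gamma$. Both $W_Q$ and $\lambda_Q$ are functions of $a$. The pair $(a,g)$ lies in a bounded box, and $a$ lies in the open set where all its entries are nonzero and $A_{\Lambda\Lambda}$ is SPD. Since $A\phi=0$ on $\Lambda$,
$$\phi_\Lambda=-A_{\Lambda\Lambda}^{-1}A_{\Lambda\Gamma}\,g. \tag{11}$$
We write the rows of (11) in $Q$ as $\phi_Q=K(a)g$.

First, *$K(a)$ has rank at least $H^{d-1}$.* Prescribe a vector arbitrarily on two adjacent layers $x_1=j,\,j+1$ of $\Lambda$, the first of which meets $Q$, and on the lateral faces of $\Gamma$. No entry of $a$ vanishes, so the equations $Au=0$ on $\Lambda$ can be solved layer by layer in both directions. The solution satisfies (11) with its own values on $\Gamma$. Thus the range of $K(a)$ contains vectors with arbitrary values on one layer of $Q$. Let $\sigma(a)>0$ be the singular value of $K(a)$ with index $H^{d-1}$.

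Second, *$(a,g)$ has a density.* For $y\in\Gamma$, let $e_y$ be the edge that leaves $y$ directly away from $\Lambda$. Condition on all coefficients except those on the edges $e_y$ and on the edges with an end in $\Lambda$. The free coefficients can be recovered from $(a,g)$. Equation (11) gives $\phi_\Lambda$, then $\alpha_{xy}=-A_{xy}\phi_x\phi_y$ on the edges meeting $\Lambda$, and then $\phi_y^2$ gives the coefficient on $e_y$. This recovery is a smooth map between spaces of equal dimension, so it sends null sets to null sets. Hence $(a,g)$ lies in any given null set with probability zero.

Call $Q$ *exceptional* if $\dim W_Q<H^{d-1}$ and $\lambda_Q\operatorname{dist}(\phi_Q,W_Q)^2<\tau$. When $\dim W_Q<H^{d-1}$, the projection of $K(a)$ onto $W_Q^\perp$ has norm at least $\sigma(a)$. For fixed $a$, the exceptional $g$ therefore lie in a slab of width $2\sqrt{\tau/\lambda_Q}/\sigma(a)$. The exceptional pairs have Lebesgue measure at most
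$$C\int\min\Big\{1,\frac{\sqrt{\tau/\lambda_Q(a)}}{\sigma(a)}\Big\}\,da .$$
This expression does not depend on the setup, and it tends to zero with $\tau$ by dominated convergence. The law of $(a,g)$ is absolutely continuous and is the same for all $Q$ and $N$. So there is a fixed $\tau>0$ for which each cube is exceptional with probability at most $1/8$.

This event depends only on the coefficients in $Q^{R+2}$. Split the cubes of $\Omega_c$ into boundedly many sublattices, on each of which the events are independent. By Hoeffding's inequality, at most a quarter of the cubes are exceptional, except with probability $Ce^{-cn}$. If, in addition, at least half have $\dim W_Q<H^{d-1}$, then a quarter of the terms in (8) are at least $\tau$. This proves the following theorem.

**Theorem 2.** *Let the coefficients be independent with a fixed density on $(0,2)$, and fix $H$ and $R$. For every setup satisfying (A1) and (A2) with $B=0$, the following holds with probability at least $1-Ce^{-cn}$. Either $\kappa\ge cN^2$, or $\dim W_Q\ge H^{d-1}$ for at least half of the cubes in $\Omega_c$.*

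The order $H^{d-1}$ is that of the whole surface of a cube, which is what exact nested dissection retains.

## 6 Hierarchical solvers without a supplied vector

#### Computational complexity

We say that the preserved vectors have horizon $R_0$ if their entries at $x$ are functions of the rows of $A$ within distance $R_0$ of $x$. Constants and polynomials have horizon zero. By Lemma 1, a local h-solver with such vectors satisfies (A2) with $R=\rho H+R_0$ and $B=0$. Moreover, the average of $\dim W_Q$ is at most $(2\rho+1)^d\,\bar k_H$, where $\bar k_H$ is the average of $k_Q$ on level $H$.

The linear-complexity criterion of [1, 2] requires node sizes to grow by a factor less than $2^{1/3}$ per bisection. For leaves of a fixed size, it implies
$$\bar k_H\le C_0H^{d/3}\quad\text{on every level }H, \tag{12}$$
with a fixed $C_0$. The second alternative of Theorem 2 implies $\bar k_H\ge2^{-d-1}(2\rho+1)^{-d}H^{d-1}$. Since $d/3<d-1$, this contradicts (12) for one sufficiently large fixed $H$.

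Suppose instead that the solver achieves $\kappa\le N$ on all of $\mathcal A_\delta$. Apply Theorem 1 with $q=H-1$ and $r=m_q-1$. The right-hand side of (10) is at least $N^2C^{-H}$, which exceeds $N$ when $H\le c\log N$. By the last assertion of that theorem, the run on $A^0$ must have $\dim W_Q\ge m_{H-1}$ on a fixed fraction of the cubes. Hence $\bar k_H\ge cH^{d-1}$, and Jensen's inequality gives
$$\sum_Qk_Q^2\ge cnH^{d-2},\qquad\sum_Qk_Q^3\ge cnH^{2d-3}.$$
With dense blocks, a node of size $k$ is charged $k^2$ in memory and $k^3$ in operations. Summing over these levels, we arrive at the following result.

**Theorem 3.** *Consider a local h-solver whose preserved vectors have a fixed horizon, and let $N$ be large.*

*(a) For the random coefficients of Theorem 2, with probability at least $1-Ce^{-cn}$, either (12) fails or $\kappa\ge cN^2$.*

*(b) If $\kappa\le N$ for all $A\in\mathcal A_\delta$, then the run on $A^0$ has $\bar k_H\ge cH^{d-1}$ on every level with $2\le H\le c\log N$. With dense blocks, it takes $\Omega(n\log^{2d-3}n)$ operations. Its memory is $\Omega(n\log\log n)$ for $d=2$ and $\Omega(n\log^{d-2}n)$ for $d\ge3$.*

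Taking the density in (a) to be supported in $[1-\delta,1+\delta]$ shows that a solver which enforces (12) has $\kappa\ge cN^2$ somewhere on $\mathcal A_\delta$. This does not conflict with the experiments of [1]. Their matrices are unscaled, so the constant vector is exactly the information that (2) hides.

#### Bootstrapping the preserved vectors

A natural remedy is to improve the vectors with the solver itself and then factorize again. A *bootstrapped setup* starts with a list of vectors independent of $A$. It performs a prescribed sequence of $T$ operations, each of one of the following kinds.

- Compute a local h-solver factorization that preserves some vectors of the list.
- Append $Av$, or the result of a solve with an earlier factorization and right-hand side $v$, where $v$ is in the list.
- Append a linear combination of two vectors of the list, with scalars obtained in any way.

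The last factorization is the preconditioner. This model includes inverse iteration, Krylov acceleration and Rayleigh–Ritz steps. We assume a fixed bound on the sizes of the red nodes. We also assume that the scalars, and the values of the red nodes passed down in backward substitution, are rounded to words of at most $C_1\log N$ bits, with $C_1$ fixed. All other arithmetic may be exact.

Choose a level $H$. By Section 3.1, the part of one operation that takes place on the levels up to $H$ moves information by at most $CH$. Rounding does not change this. The higher levels act on the lower ones only through the values of the red nodes of the cubes $Q$.

It follows by induction on $t$ that, after $t$ operations, all vectors on $Q$ and all steps inside $Q$ are determined by three things: the rows of $A$ in $Q^{CtH}$, the scalars used so far, and the words received so far by the cubes in $Q^{CtH}$. There are at most $CT^d$ such cubes and at most $T$ solves. Treating the scalars and these words as advice, the setup has type
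$$\big(C,\ CTH,\ CT^{d+1}\log N\big).$$

This holds on every level, and the amount of advice does not grow with $H$. For $C\le H\le cN/T$, Theorem 1 with $q=H-1$ gives a matrix with
$$\log\kappa\ge2\log N-CH\log(2T)-CT^{d+1}H^{1-d}\log N .$$
For fixed $T$, choose $H$ of order $(\log N)^{1/d}$. For variable $T\le\log N$, choose $H$ of order $\log N/\log\log N$, small enough that the middle term is at most $\frac12\log N$ in magnitude. Then $\kappa\le N$ forces $T^{d+1}\ge cH^{d-1}$. We have proved the following theorem.

**Theorem 4.** *Consider a bootstrapped setup with bounded ranks and $O(\log N)$-bit words, and let $N$ be large. If $T$ is fixed, some $A\in\mathcal A_\delta$ has*
$$\kappa\ge N^2\exp\big(-C(\log N)^{1/d}\big).$$
*If $\kappa\le N$ on all of $\mathcal A_\delta$, then $T\ge c\,(\log N/\log\log N)^{(d-1)/(d+1)}$.*

The argument never uses how the higher levels compute their values. They could solve the coarse system, or a coarse eigenproblem, exactly.

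## 7 Local solvers with guaranteed convergence

We now show that Theorem 1 has the right form. Let $A\in\mathcal A_\delta$ and $R\ge32H$, and let $q\ge1$ be an integer. The construction uses the optimal local spaces of Babuška and Lipton [15], in an algebraic form similar to [8, 9].

#### Local spaces

Put $\psi_Q(x)=\max\{0,1-\operatorname{dist}(x,Q)/H\}$ and $\theta_Q=\psi_Q/\max\{1,\sum_{Q'}\psi_{Q'}\}$. The functions $\theta_Q$ sum to one on $\Omega$. Each is supported in $Q^{H-1}$ and changes by at most $C/H$ along an edge. By (3),
$$\|\theta_Q\phi f\|_A^2\le C\big(\mathcal E_{Q^H}(f)+H^{-2}\|f\|_{Q^H}^2\big). \tag{13}$$

Let $t_Q=\min_{x\in Q}t_x$, and call $Q$ *interior* if $t_Q>16H$. For an interior cube, put
$$\ell=\ell_Q=\min\{\lfloor R/2\rfloor,\,t_Q-1\}\ge16H,\qquad \mathcal H_Q=\{u\in\mathbb R^{Q^\ell}:Au=0\text{ on }Q^{\ell-1}\}.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of $u\mapsto\theta_Qu$ from $\mathcal H_Q$ with the Euclidean norm to the $A$-norm. This map is determined by the rows of $A$ in $Q^\ell$. Appendix B adapts a counting argument of Li and Wang [16] to prove the following decay.

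**Lemma 4.** *We have $\sigma_1\le C/H$. There is an integer $\mu\le C\min\{q,H\}^{d-1}$, independent of $A$ and $Q$, such that $\sigma_{\mu+1}^2\le CH^{-2}(H/\ell)^{4q+d}$.*

Let $Y_Q$ be the span of the first $\mu$ right singular vectors. The restriction of $\phi$ belongs to $\mathcal H_Q$ and has norm at most $C\ell^{d/2}$. Its projection $y_Q$ onto $Y_Q$ therefore satisfies
$$\|\theta_Q(\phi-y_Q)\|_A^2\le CH^{d-2}(H/\ell)^{4q}. \tag{14}$$
The setup does not need to know $y_Q$.

With advice, one vector per cube suffices. Cover the ball of radius $C\ell^{d/2}$ in $Y_Q$ by a net of mesh $H^{d/2}(H/\ell)^{2q}$. Naming the net point nearest to $y_Q$ takes at most $C\mu q\log(R/H)$ bits. Replace $y_Q$ by this point and $Y_Q$ by its span. Since $\sigma_1\le C/H$, estimate (14) still holds.

#### The preconditioner

Let $M^{-1}$ be the additive Schwarz operator with exact solves on the sets $Q^H\cap\Omega$ and on the coarse space $V_0=\sum_{Q\text{ interior}}\theta_QY_Q$. Condition (A1) holds with $\rho=3$ and $W_Q=V_0|_Q$. At most $3^d$ cubes contribute to $W_Q$, and the horizon is at most $R/2+H\le R$.

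By bounded overlap, $\lambda_{\max}(M^{-1}A)\le C$. Moreover, $\lambda_{\min}(M^{-1}A)\ge1/C_*$ if every $v$ splits into a coarse part $v_0$ and local parts $v_Q$ whose squared $A$-norms sum to at most $C_*\|v\|_A^2$ [17, Chapter 2].

Write $v=\phi f$, and let $\bar f_Q$ be the mean of $f$ on $Q^H$. For interior cubes, take
$$v_Q=\theta_Q(v-\bar f_Qy_Q)=\theta_Q\phi(f-\bar f_Q)+\bar f_Q\,\theta_Q(\phi-y_Q).$$
For the other cubes, take $v_Q=\theta_Qv$. Then $v_0=v-\sum_Qv_Q$ belongs to $V_0$. By (4), (13) and (14),
$$\|v_Q\|_A^2\le C\,\mathcal E_{Q^H}(f)+C\beta_Q\|f\|_{Q^H}^2,$$
where $\beta_Q=H^{-2}(H/\ell_Q)^{4q}$ for interior cubes and $\beta_Q=H^{-2}$ otherwise.

Put $\gamma=1+(N/H)^2(H/R)^{2q}$. For $x\in Q^H\cap\Omega$, we claim that $\beta_Q\le C\gamma/t_x^2$. There are three cases.

- If $Q$ is not interior, then $t_x\le CH$.
- If $\ell_Q=t_Q-1$, then $\beta_Q\le\ell_Q^{-2}$ and $t_x\le2\ell_Q$.
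- If $\ell_Q=\lfloor R/2\rfloor$, then $(H/\ell_Q)^2\le H/R$ and $t_x\le N$.

Hardy's inequality (5) now gives $\sum_Q\|v_Q\|_A^2\le C\gamma\|v\|_A^2$. Bounded overlap gives the same estimate for $v_0$. This proves the upper bound.

**Theorem 5.** *For $R\ge32H$ and every integer $q\ge1$, there are setups of types*
$$\big(C\min\{q,H\}^{d-1},\,R,\,0\big)\qquad\text{and}\qquad\big(3^d,\,R,\,Cq^d\log(R/H)\big)$$
*that satisfy, for every $A\in\mathcal A_\delta$,*
$$\kappa\le C\Big(1+\Big(\frac NH\Big)^2\Big(\frac HR\Big)^{2q}\Big).$$

If $\phi$ is supplied, take $y_Q=\phi$ and $Y_Q=\operatorname{span}\{\phi\}$. The left-hand side of (14) vanishes, and the same argument gives $\kappa\le C$ with $r=3^d$.

#### Comparison of the bounds

Let $32H\le R\le N/32$, and put $L=\log(N/H)/\log(R/H)$. Fix a target $\kappa_0$ that is at least twice the constant in the last display, and let $N/H$ be large. Theorem 5 with $q=\lceil L\rceil$ meets this target.

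Conversely, since $R/H\ge32$, there is $c_1>0$ such that the middle factor in (10) is at least $H/N$ whenever $q\le c_1L$. Take $q=\lfloor\min\{c_1L,H-1\}\rfloor$. If $q\ge1$, meeting the target requires
$$r\ge m_q\qquad\text{or}\qquad B\ge(m_q-r)\log_4\frac{N}{H\kappa_0}.$$
If $q=0$, then $\min\{H,L\}$ is bounded by a constant. Together these statements determine the cost of guaranteed convergence.

**Corollary 1.** *Under these assumptions, consider setups with $\kappa\le\kappa_0$ on all of $\mathcal A_\delta$.*

*(a) For $B=0$, the least positive $r$ is of order $\min\{H,L\}^{d-1}$.*

*(b) For $r=3^d$ and $C\le L\le H$, the least $B$ is of order $L^{d-1}\log(N/H)$.*

## 8 Conclusion

The vector preserved in [1] carries information that nearby matrix entries need not contain. After the diagonal is scaled, a local view leaves a whole space of candidates for this vector, and the coarse space must approximate the true one to relative accuracy $O(H/N)$. A local h-solver with bounded ranks cannot do so. A fixed number of finite-precision bootstrap cycles does not repair the failure. For two-level methods, Corollary 1 gives the necessary coarse dimension and the necessary amount of outside information up to constant factors.

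Three questions remain open. The first is whether a sequential elimination order can recover the missing vector with bounded ranks. The second is whether an h-solver can attain the costs in Theorem 3(b). The third is the exact number of bootstrap operations required, since we do not claim that Theorem 4 is sharp.

## Appendix A. Proof of Lemma 3

Let $a$ be the lowest corner of $Q$, and put $\xi=(x-a)/H$. Let $\|p\|_*$ be the sum of the absolute values of the coefficients of $p$ as a polynomial in $\xi$.

Put $h=\lfloor H/(q+1)\rfloor\ge H/(2q+2)$. The cube $Q$ contains $h^d$ disjoint tensor grids with spacing $h$ and $q+1$ points in each direction. In the variable $\xi$, their nodes lie in $[0,1]$ and are at least $1/(2q+2)$ apart. The absolute coefficients of the $j$-th univariate Lagrange polynomial therefore sum to at most
$$\frac{2^q(2q+2)^q}{j!\,(q-j)!}\le(16e)^q .$$

Tensor interpolation on any one grid $X$ reproduces $p$, so $\|p\|_*\le C^q\|p\|_X$. Squaring and summing over the grids gives $\|p\|_*\le C^qH^{-d/2}\|p\|_Q$, where powers of $q+1$ have been absorbed into $C^q$.

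Finally, substitute $\xi_i=(\ell/H)(x_i/\ell-a_i/\ell)$, where $0\le a_i/\ell\le1$. Every monomial has total degree at most $q$, so $|p|\le(2\ell/H)^q\|p\|_*$. ∎

## Appendix B. Proof of Lemma 4

Write $u\in\mathcal H_Q$ as $u=\phi f$, so that $\sum_y\alpha_{xy}(f_x-f_y)=0$ on $Q^{\ell-1}$. For $\zeta$ supported in $Q^{\ell-1}$, testing this equation with $\zeta^2f$ gives
$$\mathcal E(\zeta f)=\sum_{xy}\alpha_{xy}f_xf_y(\zeta_x-\zeta_y)^2 .$$
The choice $\zeta=\theta_Q$ proves $\sigma_1\le C/H$. Put $E_j=\mathcal E_{Q^j}(f)$ and $J=\lfloor\ell/2\rfloor$. A cutoff that equals one on $Q^J$ and has slope $C/\ell$ gives
$$E_J\le C\ell^{-2}\|u\|^2. \tag{15}$$

Let $b=C_2q$, where the positive integer $C_2$ is chosen below. The restriction of $u$ to $Q^H$ is determined by its values on the outer layer of $Q^H$. The map $u\mapsto\theta_Qu$ thus has rank at most $CH^{d-1}$. This proves the lemma if $b>H$, so assume $b\le H$.

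For $H<j\le J$, let $\Gamma_j=Q^j\setminus Q^{j-1}$. Summation by parts on $Q^{j-1}$ gives
$$E_{j-1}=\sum\alpha_{xy}f_y(f_x-f_y)\le\sum\alpha_{xy}f_x(f_x-f_y)\le C\|f\|_{\Gamma_j}(E_j-E_{j-1})^{1/2},$$
where the sums run over edges with $x\in\Gamma_j$ and $y\in Q^{j-1}$.

Partition $\Gamma_j$ into at most $m=2d\,b^{d-1}$ flat boxes with sides at most $4j/b$. If $f$ has mean zero on each of them, then (4) gives $\|f\|_{\Gamma_j}^2\le C(j/b)^2(E_j-E_{j-1})$. Hence, for a constant $0<c_2\le1$,
$$E_j\ge(1+c_2b/j)\,E_{j-1}\quad\text{on a subspace of codimension at most }m. \tag{16}$$

Put $\mu=2m$, and suppose that $\sigma=\sigma_{\mu+1}>0$. The span of the first $\mu+1$ right singular vectors has a subspace $X$ of dimension $2m$ on which $f$ has mean zero over $Q^H$. By (4) and (13), $\sigma^2\|u\|^2\le CE_H$ on $X$. The forms $E_H\le\dots\le E_J$ are therefore positive definite on $X$, and (15) gives $E_J\le C(\sigma\ell)^{-2}E_H$ there.

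By (16), at least $m$ eigenvalues of $E_j$ relative to $E_{j-1}$ on $X$ are at least $1+c_2b/j$. The others are at least one. Taking determinants on $X$, we find
$$\big(C(\sigma\ell)^{-2}\big)^{2m}\ge\frac{\det E_J}{\det E_H}\ge\prod_{j=H+1}^J\Big(1+\frac{c_2b}{j}\Big)^m\ge\Big(\frac\ell H\Big)^{c_2bm/4}.$$
The last step uses $b\le j$ and $\sum_{j=H+1}^J1/j\ge\log(\ell/(4H))\ge\frac12\log(\ell/H)$.

Thus $\sigma^2\le C\ell^{-2}(H/\ell)^{c_2b/8}$. Choosing $C_2\ge8(4+d)/c_2$ completes the proof. ∎
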